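# Overhead-optimal wire cutting with shallow-depth measurements and state preparations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Kim showed that a two-layer Clifford measurement of logarithmic depth can be inverted on a classical computer at nearly optimal sample cost. We ask whether it can also be inverted on the quantum device, by preparing shallow states with signed weights. This task is wire cutting. Its overhead for $n$ wires is at least $2^{n+1}-1$, and the known ancilla-free cuts attaining this value need linear depth on a line. We prove that the two-layer shadow channel $\mathcal M$ satisfies $\mathrm{id}=2^n\mathcal M-(2^n-1)\mathcal N$, where $\mathcal N$ is another shallow measure-and-prepare channel. The exact optimum is therefore attained at depth $O(\log n)$ on a line, without bias or ancillas. We also prove a matching lower bound on the depth, which holds even if the measurement is unrestricted. On a $\nu$-dimensional grid, the optimal depth is $\Theta((\log n)^{1/\nu})$.

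## 1 Introduction

A randomized measurement converts an $n$-qubit state $\rho$, of dimension $d=2^n$, into a classical record. In tomography, each record is assigned a matrix whose expectation is $\rho$ [1, 2]. If this matrix is written as a signed mixture of states, one can instead prepare a state from the mixture and continue the computation. The $n$ quantum wires are then replaced by classical communication. This technique, *wire cutting*, lets a large circuit run in pieces on smaller devices [3, 4].

We study its cost when the added circuits must be shallow. Qubits occupy the vertices of a graph. A circuit of depth $D$ has $D$ layers of two-qubit gates on disjoint edges, arbitrary single-qubit gates, and no ancillas.

**Definition 1** (Depth-$D$ cut). A depth-$D$ measure-and-prepare channel is a finite convex combination of channels
$$\rho\mapsto\sum_{b\in\{0,1\}^n}\langle b|U\rho U^\dagger|b\rangle\;V_b|0\rangle\langle0|V_b^\dagger ,$$
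where $U$ and all $V_b$ have depth at most $D$. A depth-$D$ cut is a decomposition $\mathrm{id}=\sum_jc_j\mathcal N_j$ into such channels with real coefficients. Its *overhead* is $\gamma=\sum_j|c_j|$. We write $\gamma_D$ for the infimum over all depth-$D$ cuts.

After a cut, a bounded observable can be estimated to error $\epsilon$ from $O(\gamma^2/\epsilon^2)$ runs. Cutting the wires one at a time gives $\gamma=3^n$. With unrestricted circuits, the optimum is [5, 6]
$$\gamma=2d-1 ,$$
and it can be reached without ancillas [7–9]. However, these constructions prepare states with extensive entanglement, which requires depth $\Omega(n)$ on a line. Applying them to separate groups of $O(\log n)$ wires gives logarithmic depth, but raises the overhead to $2^{n+\Theta(n/\log n)}$.

### 1.1 Contributions

Cho and Kim [1] obtained nearly optimal tomography from two staggered layers of Clifford blocks of size $O(\log n)$. We ask whether the same measurement supports an optimal cut. To our knowledge, the depth needed for optimal cutting has not been determined before. Appendix A reviews related work.

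The two direct approaches fail. Substituting the shallow ensemble into the formula for global Clifford measurements gives an exponentially large bias, as observed in [1]. Using the exact inverse of the shadow channel removes the bias, but the overhead is then the trace norm of the estimator. We show that this trace norm can be $2^{n+\Omega(n/\log n)}$ (Appendix C), although the operator norm is $O(2^n)$ [1].

Our construction does not invert the shadow channel. We subtract its identity component and prove that the remainder is a *positive* combination of similar circuits with some bonds removed. This gives exactly $2d-1$ at logarithmic depth (Theorem 1). We then prove a lower bound for every connectivity graph (Theorem 2), and determine the trade-off between depth and overhead on grids (Theorem 3).

## 2 Preliminaries

The shadow channel of a unitary ensemble is
$$\mathcal M(\rho)=\mathbb E_U\sum_b\langle b|U\rho U^\dagger|b\rangle\,U^\dagger|b\rangle\langle b|U .$$
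It is itself a measure-and-prepare channel. The *canonical estimator* is $\hat\rho=\mathcal M^{-1}(U^\dagger|b\rangle\langle b|U)$.

For a set $R$ of qubits, let $\Theta_R(X)=I_R\otimes\mathrm{Tr}_RX$. We write $\mathrm{TR}$ for the trace of a linear map on operators. The map $X\mapsto\mathrm{Tr}(FX)G$ has trace $\mathrm{Tr}(FG)$. On a system of dimension $z$,
$$\mathrm{TR}(\mathrm{id})=z^2,\qquad \mathrm{TR}(\Theta)=z,\qquad\Theta^2=z\Theta .\tag{1}$$

Suppose the qubits are divided into blocks, with block $i$ of dimension $z_i$. For a set $W$ of blocks, define
$$\mathcal S_i=\frac{z_i\,\mathrm{id}-\Theta_i}{z_i^2-1},\qquad \mathcal J_i=\frac{z_i\Theta_i-\mathrm{id}}{z_i^2-1},\qquad [W]=\bigotimes_{i\in W}\mathcal J_i\otimes\bigotimes_{i\notin W}\mathcal S_i .$$

Logarithms are to base 2. The trace and operator norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm op}$.

**Fact 1** [12]. Every $k$-qubit Clifford unitary has a circuit of depth $O(k)$ on a line. Such a circuit can be found, and a uniformly random Clifford unitary can be sampled, in polynomial time.

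## 3 Unitary ensembles

Divide the qubits into $m\ge3$ blocks indexed by the ring $\mathbb Z_m$, each with at least $2h$ qubits. To each ring edge $\{i,i+1\}$ assign $h$ qubits from each of its two blocks, using no qubit twice. These $2h$ qubits form a *bond*, which we identify with the edge.

For $W\subseteq\mathbb Z_m$, let $\partial W$ be the set of bonds with exactly one end in $W$. Let $E_W$ be the set of bonds with no end in $W$. Put
$$y=2^{-h},\qquad x=\frac{2y}{1+y^2},\qquad u_W=\prod_{i\in W}z_i^{-1}.$$

All our circuits have the form $U=U_2U_1$. The layer $U_1$ applies an independent element of an exact unitary 2-design, such as the Clifford group, to each block. We use two choices of $U_2$.

**Closed ring.** Here $U_2$ applies an independent uniformly random Clifford unitary to each bond. From now on, $\mathcal M$ denotes the resulting shadow channel. When every block has $k=2h$ qubits, it is the two-layer channel of [1].

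**Opened ring.** Fix a nonempty $T\subseteq\mathbb Z_m$. On each bond in $E_T$, pair the qubits of one side with those of the other, and let $U_2$ rotate the Bell basis of each pair to the computational basis. On the other bonds, $U_2$ does nothing. After observing $b$, flip one fixed bit in each block of $T$ to obtain $b'$, and prepare $U^\dagger|b'\rangle$. Call this channel $\mathcal B_T$.

Appendix B derives the expansions
$$\frac{\mathrm{id}}d=\sum_Wu_W[W],\qquad \mathcal M=\sum_Wx^{|\partial W|}[W],\qquad \mathcal B_T=\sum_{X\supseteq T}y^{|\partial X\cap E_T|}[X].\tag{2}$$

## 4 Sampling overhead analyses

We first construct the optimal cut and then show that its depth cannot be improved.

**Theorem 1** (Optimal cut). *If $2^h\ge12m$, there is a convex combination $\mathcal N$ of the channels $\mathcal B_T$ such that*
$$\mathrm{id}=d\,\mathcal M-(d-1)\,\mathcal N .\tag{3}$$
*Consequently, for every $n$, Clifford circuits of depth $O(\log n)$ on a line give a cut with overhead exactly $2^{n+1}-1$.*

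*Proof sketch.* The term $[\emptyset]$ cancels in $\mathcal M-\mathrm{id}/d$. Every other $[W]$ can be expanded in the $\mathcal B_T$ by inclusion–exclusion. For $T\ne\mathbb Z_m$, the resulting coefficient of $\mathcal B_T$ is a difference of two products over the arcs of $T$. A random bond is about twice as pure as a maximally entangled one, that is, $x\approx2y$. Because of this, the first product dominates the second arc by arc. These coefficients have a small sum, so trace preservation makes the last coefficient positive too. The full proof is in Appendix D. ∎

For equal blocks of size $k=2h$, the hypothesis reads $k2^{k/2}\ge12n$. Up to the constant, this is the condition used for rank-$r$ tomography in [1]. Each run uses $O(n\log n)$ gates, and the circuits can be sampled in polynomial time (Appendix G).

Applying Eq. (3) to half of $n$ Bell pairs expresses them as $d\sigma_+-(d-1)\sigma_-$. Both $\sigma_\pm$ are mixtures of products of two stabilizer states of depth $O(\log n)$. Thus shallow states attain the robustness of entanglement $d-1$ [13].

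**Theorem 2** (Lower bound). *Suppose every ball of radius $r$ in the connectivity graph has at most $\mathrm{vol}(r)$ vertices. Let $\phi_j$ be pure states prepared at depth $D$, and let $F_j$ be arbitrary Hermitian operators with $\sum_j\mathrm{Tr}(F_j\rho)\phi_j=\rho$ for all $\rho$. Then*
$$\frac1d\sum_j\|F_j\|_{\rm tr}\ \ge\ 2^n\left(1+2^{-\mathrm{vol}(D)}\right)^{n/\mathrm{vol}(4D)} .\tag{4}$$
*The right-hand side is also a lower bound on $\gamma_D$.*

*Proof sketch.* A depth-$D$ state has at most half of the full rank on each ball of radius $D$, and distant balls are uncorrelated. These two properties give a linear map $\Lambda$ with $\|\Lambda(\phi)\|_{\rm op}\le1$ for every such state. Its trace gains a factor from each ball, and bounds $\sum_j\|F_j\|_{\rm tr}$ from below. The full proof is in Appendix E. ∎

At $D=0$, Eq. (4) gives the exact value $3^n$. On a line, it shows that even overhead $2^n\mathrm{poly}(n)$ requires
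$$D\ge\tfrac12\log n-O(\log\log n).$$
The theorem allows any measurement, as well as outcome-dependent weights. Taking adjoints exchanges $F_j$ and $\phi_j$. Hence Eq. (4) also bounds the mean trace norm, on the maximally mixed input, of every unbiased estimator built from depth-$D$ measurements.

**Theorem 3** (Grids). *Fix $\nu\ge1$, and let the $n$ qubits form a $\nu$-dimensional cubic grid whose side is a power of two. There are constants $c,C>0$, depending only on $\nu$, such that for all $D\ge1$,*
$$n\,2^{-CD^\nu}\ \le\ \log\frac{\gamma_D}{2^n}\ \le\ 1+Cn\,2^{-cD^\nu}.$$
*Moreover, $\gamma_D=2^{n+1}-1$ whenever $D\ge C(\log n)^{1/\nu}$. The least depth attaining the optimum is therefore $\Theta((\log n)^{1/\nu})$.*

*Proof sketch.* We use cubes of $O(\log n)$ qubits as the blocks in Theorem 1, and implement an exact 2-design on each cube in depth proportional to its side. At smaller depths, we cut subgrids of $2^{\Theta(D^\nu)}$ qubits independently. The lower bound follows from Theorem 2. The full proof is in Appendix F. ∎

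## 5 Discussion

The full saving from cutting $n$ wires jointly, from $3^n$ to $2^{n+1}-1$, is available on a line with correlations of range $O(\log n)$. Bounded range leaves an exponential loss. Unlike arguments based on approximate designs, the construction has no error parameter, because the opened rings cancel the imperfections of the shallow ensemble exactly.

The results have three limitations. The constants are not optimized, and the hypothesis $2^h\ge12m$ first holds at $n=36$. The model excludes mid-circuit measurement with feed-forward during state preparation. Finally, Theorem 2 bounds the overhead $\gamma$, which is not a lower bound on the number of runs for every estimation task [9].

We leave open the optimal depth with all-to-all gates, where Theorem 2 gives no useful bound. It is also open whether parallel non-Clifford gates can be cut optimally at logarithmic depth.

## Appendix A: Related work

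**Wire cutting.** Peng et al. [3] introduced wire cutting with overhead $4^n$. Lowe et al. [4] reduced this to $2d+1$ using global Clifford measurements. The optimum $2d-1$ appears in [5, 6], and ancilla-free versions in [7–9]. For example, [7] uses mutually unbiased bases, and [9] uses diagonal 2-designs with $O(n^2)$ gates.

**Depth of earlier cuts.** The states used in these constructions have mean purity $2^{-\Omega(n)}$ across a bisection. On a $\nu$-dimensional grid, a depth-$D$ state has Schmidt rank $2^{O(Dn^{1-1/\nu})}$ across the middle plane. They therefore require $D=\Omega(n^{1/\nu})$, however they are compiled. In particular, logarithmic-depth circuits for mutually unbiased bases [14] need long-range gates. Theorems 1 and 3 reduce the depth exponentially at the same overhead.

**Shallow randomized measurements.** The two-layer architecture was used to build approximate designs in [10]. Ref. [1] analyzed it by transfer matrices, including open boundaries and disconnected regions, which suggested our opened rings. Ref. [11] proved global-Clifford variance bounds for its canonical estimator and gave a tensor network for $\mathcal M^{-1}$. Appendix C shows that these guarantees do not extend to the trace norm.

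**Tools.** Expressing a twirled channel through subsystem purities is the entanglement-feature method of [15]. The map in Appendix E is a tensor product of the Schmidt-number witnesses of [16], up to sign and scale. Lemma 4 combines the Pauli-mixing method of [17], including its weighted final step, with intersecting codes [19] and code-based hashing [20]. Related designs on grids appear in [21, 22]. We include a proof of the exact statement we need.

## Appendix B: Twirled channels

**Lemma 1.** *Let $\mathcal L$ be a linear map on operators, and let $\overline{\mathcal L}(\rho)=\mathbb E_{U_1}U_1^\dagger\mathcal L(U_1\rho U_1^\dagger)U_1$. Then*
$$\overline{\mathcal L}=\sum_Wp_W[W],\qquad p_W=\frac1d\mathrm{TR}(\Theta_W\mathcal L).$$
*If $\mathcal L(\rho)=\sum_b\mathrm{Tr}(\psi_b\rho)\phi_b$, then $p_W=\frac1d\sum_b\mathrm{Tr}[(\mathrm{Tr}_W\psi_b)(\mathrm{Tr}_W\phi_b)]$.*

*Proof.* A 2-design twirl projects maps on block $i$ onto the span of $\mathrm{id}$ and $\Theta_i$, which equals the span of $\mathcal S_i$ and $\mathcal J_i$. Hence $\overline{\mathcal L}$ is a combination of the $[W]$. By Eq. (1),
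$$\mathrm{TR}(\mathcal S_i)=\mathrm{TR}(\Theta_i\mathcal J_i)=z_i,\qquad \mathrm{TR}(\mathcal J_i)=\mathrm{TR}(\Theta_i\mathcal S_i)=0 .$$
It follows that $\mathrm{TR}(\Theta_W[X])=d\,\delta_{W,X}$. The twirl leaves $\mathrm{TR}(\Theta_W\mathcal L)$ unchanged, because $\Theta_W$ commutes with conjugation by $U_1$. The last claim follows from $\mathrm{TR}(\Theta_W\mathcal L)=\sum_b\mathrm{Tr}[\psi_b\Theta_W(\phi_b)]$. ∎

We now obtain the three expansions in Eq. (2).

- For the identity, $p_W=\mathrm{TR}(\Theta_W)/d=d\,u_W$.
- For $\mathcal M$, both $\psi_b$ and $\phi_b$ are the state $U_2^\dagger|b\rangle$, so $p_W$ is a mean purity. Each bond in $\partial W$ independently contributes the mean purity of half of a random $2h$-qubit stabilizer state, which is $2\cdot2^h/(4^h+1)=x$.
- For $\mathcal B_T$, the states $\psi_b$ and $\phi_b$ are orthogonal on every block of $T$, so $p_X=0$ unless $X\supseteq T$. If $X\supseteq T$, their reduced states coincide, and each bond in $\partial X\cap E_T$ contributes purity $y$.

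The same calculation gives a simpler implementation of $\mathcal M$. Independently for each bond, use the computational basis with probability $(x-y)/(1-y)$ and the Bell basis otherwise. The mean purity is again $x$, so the channel is unchanged.

## Appendix C: Limitations of the canonical estimator

A signed mixture of states equal to $\hat\rho$ has total weight at least $\|\hat\rho\|_{\rm tr}$. We show that this is far from optimal.

**Proposition 1.** *Suppose all blocks have $k=2h$ qubits, $k$ exceeds an absolute constant, and $18$ divides $m=n/k$. Then every value of the canonical estimator satisfies $\|\hat\rho\|_{\rm tr}\ge d\cdot1.2^{m/18}$.*

*Proof.* Let $z=2^k$, and write $\mathcal M(P)=m_PP$ for a Pauli operator $P$. On a block where $P$ is trivial, $(\mathcal S,\mathcal J)$ have eigenvalues $(0,1)$. On any other block, they have eigenvalues $(z,-1)/(z^2-1)$.

By Eq. (2), if $P$ has a trivial block, then $m_P$ factorizes over the maximal runs of nontrivial blocks. Since $x^2=4z/(z+1)^2$, a run of length $2\le\ell\le17$ contributes
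$$\frac{x^2z^\ell+O(z^{\ell-2})}{(z^2-1)^\ell}=4z^{-\ell-1}\left(1+O(1/z)\right).\tag{5}$$

We may take $U_1=I$, since $\mathcal M$ commutes with conjugation by $U_1$. Then $\hat\rho=d^{-1}\sum_{P\in G}m_P^{-1}P$, where $G\cong\mathbb F_2^n$ is the stabilizer group of $U_2^\dagger|b\rangle$. Thus $\|\hat\rho\|_{\rm tr}$ is the sum of the absolute Fourier coefficients of $P\mapsto m_P^{-1}$. This Fourier norm is multiplicative under tensor products, and does not increase on restriction to a coset.

On each bond, choose a stabilizer $g$ that is nontrivial on both halves. One exists because at most $2^h$ of the $4^h$ stabilizers are trivial on a given half. Divide the ring into periods of six consecutive triples of bonds. In each period, put $(I,I,g)$ on the first triple. Put $(g^{t_j},g^{t_j'},g)$ on the other five, with free bits $t_j,t'_j$. This defines a coset in $G$.

A block is trivial exactly when both of its bonds carry $I$. Each period therefore contains a block that is always trivial, and $m_P^{-1}$ factorizes over periods. By Eq. (5), each factor equals
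$$\frac{z^{18}}4\prod_{j=1}^5\left(1-\tfrac34\mathbf 1\{t_j=t_j'=0\}\right)\left(1+O(1/z)\right).$$
Each of the five brackets has Fourier norm $11/8$. Since $(11/8)^5/4>1.22$, each period has norm at least $1.2z^{18}$ for large $z$. ∎

## Appendix D: Proof of Theorem 1

We first invert the last expansion in Eq. (2). For disjoint $W,V\subseteq\mathbb Z_m$, let $v_i=\mathbf 1\{i\in V\}$ and
$$\mu(W,V)=(-1)^{|V|}\prod_{\{i,j\}\in E_W}\bigl(1-(1-y)(v_i+v_j)\bigr).$$

**Lemma 2.** *For every nonempty $W$,*
$$[W]=\sum_{V\subseteq\mathbb Z_m\setminus W}\mu(W,V)\,\mathcal B_{W\cup V}.$$

*Proof.* Only terms $[X]$ with $X=W\sqcup Y$ occur on the right, and they arise from $V\subseteq Y$. Consider the factor that a bond in $E_W$ contributes to the coefficient of $[X]$.

- If it has no end in $Y$, the factor is $1$.
- If it has exactly one end in $Y$, the factor is $y$. This comes from $\mu$ when that end is in $V$, and from $\mathcal B_{W\cup V}$ otherwise.
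- If it has both ends in $Y$, the factor is the one in $\mu$.

The coefficient of $[X]$ is therefore
$$y^{|\partial Y\cap E_W|}\sum_{v\in\{0,1\}^Y}(-1)^{|v|}\prod_{\text{bonds }\{i,j\}\subseteq Y}\bigl(1-(1-y)(v_i+v_j)\bigr).$$
For $Y=\emptyset$, this equals $1$. Otherwise $Y$ is a nonempty proper subset of the ring, so it contains fewer than $|Y|$ bonds. The product then has degree less than $|Y|$ in $v$. Every monomial omits a variable, and the alternating sum vanishes. ∎

Since $x^{|\partial\emptyset|}=u_\emptyset=1$, Eq. (2) and Lemma 2 give
$$\mathcal M-\frac{\mathrm{id}}d=\sum_{T\ne\emptyset}c_T\mathcal B_T,\qquad c_T=a_T-b_T,\tag{6}$$
where
$$a_T=\sum_{W\sqcup V=T}x^{|\partial W|}\mu(W,V),\qquad b_T=\sum_{W\sqcup V=T}u_W\,\mu(W,V).$$
We have included $W=\emptyset$ in both sums, since it cancels in their difference.

**Lemma 3.** *If $my\le1/12$, then $c_T>0$ for every nonempty $T$.*

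*Proof.* Label each block $\mathsf w$, $\mathsf v$ or $\mathsf o$, according to whether it lies in $W$, in $V$, or outside $T$. Every summand of $a_T$ or $b_T$ is a product of bond weights and block weights. The bond weights are:

| labels | $\mathsf{oo}$ | $\mathsf{ow}$ | $\mathsf{ov}$ | $\mathsf{ww}$ | $\mathsf{wv}$ | $\mathsf{vv}$ |
|---|---|---|---|---|---|---|
| in $a_T$ | $1$ | $x$ | $y$ | $1$ | $x$ | $2y-1$ |
| in $b_T$ | $1$ | $y$ | $y$ | $y^2$ | $y$ | $2y-1$ |

A block labelled $\mathsf v$ has weight $-1$. In $b_T$, a block $i$ labelled $\mathsf w$ has weight $1/(z_iy^2)\in(0,1]$, because we moved a factor $y$ from it to each of its two bonds. All other block weights are $1$.

Suppose first that $T\neq\mathbb Z_m$. Both sums factorize over the maximal arcs $A$ of $T$:
$$a_T=\prod_A\alpha_A,\qquad b_T=\prod_A\beta_A .$$
Each factor includes the two bonds leaving its arc. For an arc of $\ell$ blocks, the labellings contribute as follows.

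- The all-$\mathsf w$ labelling contributes $x^2$ to $\alpha_A$, and a number in $[0,y^2]$ to $\beta_A$.
- The all-$\mathsf v$ labelling contributes $-y^2(1-2y)^{\ell-1}\in[-y^2,0]$ to both.
- There are $2\binom{\ell-1}j$ labellings with $j\ge1$ changes of label. Since $y\le x$, each has absolute weight at most $x^{j+2}$ in $\alpha_A$, and at most $y^{j+2}$ in $\beta_A$.

Since $mx\le1/6$ and $my\le1/12$, the total absolute weights of the last group are at most
$$2(e^{1/6}-1)x^2<0.37x^2\qquad\text{and}\qquad 2(e^{1/12}-1)y^2<0.18y^2 .$$
Also $y\le1/36$, so $3.99y^2\le x^2\le4y^2$. Therefore
$$1.5y^2\le0.63x^2-y^2\le\alpha_A\le1.37x^2\le6y^2,\qquad|\beta_A|\le1.2y^2 .$$
If $T$ has $j$ arcs, it follows that $0<c_T\le2(6y^2)^j$.

It remains to treat $T=\mathbb Z_m$. There are $2\binom m{2j}$ proper subsets with $j$ arcs, so
$$\sum_{T\ne\emptyset,\mathbb Z_m}c_T\le4\sum_{j\ge1}\binom m{2j}(6y^2)^j\le4\left(\cosh\frac{\sqrt6}{12}-1\right)<0.1 .$$
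The maps $\mathcal M$, $\mathrm{id}$ and $\mathcal B_T$ preserve the trace, so Eq. (6) gives $\sum_Tc_T=1-1/d$. Hence $c_{\mathbb Z_m}>0.9-1/d>0$. ∎

Setting $\mathcal N=\frac d{d-1}\sum_Tc_T\mathcal B_T$ proves Eq. (3).

To place the circuits on a line, take $h=\lceil\log(12n)\rceil$ and $m=\lfloor n/(2h)\rfloor$. If $m\ge3$, use contiguous blocks with between $2h$ and $4h$ qubits. Assign them the ring indices $1,m,2,m-1,\ldots$ from left to right. Each bond then lies in a window of at most three consecutive blocks, and each window meets $O(1)$ others. By Fact 1, both layers have depth $O(h)=O(\log n)$.

If $m<3$, then $n$ is bounded by a constant, and we use a single block with $U_2=I$. By Lemma 1, the channels without and with a bit flip are $\mathcal S+\mathcal J$ and $\mathcal J$. They satisfy $\mathrm{id}=d(\mathcal S+\mathcal J)-(d-1)\mathcal J$. ∎

## Appendix E: Proof of Theorem 2

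For any linear map $\Lambda$, the assumed decomposition of the identity gives
$$\mathrm{TR}(\Lambda)=\sum_j\mathrm{Tr}[F_j\Lambda(\phi_j)],\qquad\text{so}\qquad|\mathrm{TR}(\Lambda)|\le\max_j\|\Lambda(\phi_j)\|_{\rm op}\sum_j\|F_j\|_{\rm tr}.\tag{7}$$
The choice $\Lambda=2\,\mathrm{id}-\Theta$ on all qubits recovers the known bound $2d-1$. For shallow states, we make a different choice.

Take a maximal set of vertices with pairwise distances greater than $4D$. By maximality, its size is $L\ge n/\mathrm{vol}(4D)$. Let $R_1,\ldots,R_L$ be the balls of radius $D$ around these vertices, and let $d_i=2^{|R_i|}$. Define
$$\Lambda=\bigotimes_{i=1}^L\left[\left(1+\frac2{d_i}\right)\mathrm{id}_{R_i}-\Theta_{R_i}\right]\otimes\mathrm{id}_{\rm rest}.$$
By Eq. (1),
$$\mathrm{TR}(\Lambda)=d^2\prod_i\left(1+\frac1{d_i}\right)\ge d^2\left(1+2^{-\mathrm{vol}(D)}\right)^L.\tag{8}$$

We claim that $\|\Lambda(\phi)\|_{\rm op}\le1$ whenever $|\phi\rangle=V|0\rangle$ and $V$ has depth $D$. We use two properties of $\phi$.

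First, its marginal on $R_1\cup\dots\cup R_L$ is a product. Indeed, if $O_i$ is supported on $R_i$, then $V^\dagger O_iV$ is supported on the concentric ball of radius $2D$. These larger balls are disjoint.

Second, its marginal on $R_i$ has rank $r_i\le d_i/2$. Let $Z$ be the Pauli operator at the center of $R_i$. Then $VZV^\dagger$ is a traceless Hermitian unitary, is supported on $R_i$, and fixes $|\phi\rangle$. The marginal is supported on its $+1$ eigenspace, which has dimension $d_i/2$.

Let $\varphi_i$ purify the marginal on $R_i$ using a system $R_i'$ of dimension $r_i$, and put $\sigma_i=\mathrm{Tr}_{R_i}\varphi_i$. By the first property, $|\phi\rangle=K\bigotimes_i|\varphi_i\rangle$ for an isometry $K$ from $R_1'\cdots R_L'$ to the remaining qubits. As $K$ does not act on any $R_i$,
$$\Lambda(\phi)=K\left(\bigotimes_i\left[\left(1+\frac2{d_i}\right)\varphi_i-I\otimes\sigma_i\right]\right)K^\dagger .$$
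We have $\langle\varphi_i|(I\otimes\sigma_i)^{-1}|\varphi_i\rangle=r_i$, and hence
$$I\ \succeq\ I\otimes\sigma_i\ \succeq\ \frac{\varphi_i}{r_i}\ \succeq\ \frac2{d_i}\varphi_i .$$
Each bracket therefore lies between $-I$ and $\varphi_i$, which proves the claim. Equations (7) and (8) now give Eq. (4).

Finally, expand a depth-$D$ cut over its channels, circuits and outcomes. The POVM elements of each channel have total trace $d$. The resulting operators thus satisfy $\sum_j\|F_j\|_{\rm tr}=d\gamma$, which gives the bound on $\gamma_D$. ∎

## Appendix F: Proof of Theorem 3

Constants in this appendix may depend on $\nu$. We use two standard results.

**Fact 2** [17]. Suppose a random Clifford unitary maps each nonidentity Pauli operator to a uniformly random nonidentity Pauli operator, up to sign. Preceding it by a uniformly random Pauli operator gives an exact unitary 2-design.

**Fact 3** [18]. Every permutation of a $\nu$-dimensional box with sides at most $s$ can be implemented by $O(s)$ layers of nearest-neighbor swaps.

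**Lemma 4.** *A $\nu$-dimensional box whose sides are powers of two, each at most $s$, supports an exact unitary 2-design of Clifford circuits of depth $O(s)$.*

*Proof.* Represent $X^pZ^q$ by the binary vectors $(p,q)$. A CNOT circuit acts as $(p,q)\mapsto(Ap,A^{-\mathsf T}q)$ with $A$ invertible. A diagonal Clifford unitary acts as a *shear* $(p,q)\mapsto(p,q+Hp)$, where $H$ can be any symmetric matrix. Call a random shear *spreading* if $Hp$ is uniform for each $p\ne0$.

*Step 1: a spreading shear of depth $O(s)$.* For $\nu=1$, take $H$ uniformly among symmetric matrices and use Fact 1. For $\nu>1$, view the box as $t\le s$ slices of dimension $\nu-1$, crossed by columns of length $t$. By induction, we may assume $t\ge2$.

There exist $A_1,\ldots,A_5\in\mathrm{GL}_t(\mathbb F_2)$ such that, for all nonzero $a,a'$, the supports of $A_ja$ and $A_ja'$ intersect for some $j$. This is automatic for $a=a'$. For $a\ne a'$, a uniformly random invertible matrix gives disjoint supports with probability
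$$\frac{3^t-2^{t+1}+1}{(2^t-1)(2^t-2)}\le(3/4)^t .$$
By a union bound, five independent matrices fail with probability at most $4^t(3/4)^{5t}<1$.

For $j=1,\ldots,5$, apply $A_j$ to every column, apply independent spreading shears to the slices, and undo $A_j$. This has depth $O(s)$. The result is a shear $H$ with
$$p'^{\mathsf T}Hp=\sum_{j=1}^5\sum_{l=1}^t(A_jp')_l^{\mathsf T}H_{j,l}(A_jp)_l ,$$
where $A_j$ acts columnwise and $l$ indexes the slices. If $p,p'\ne0$, choose a nonzero column of each. For some $(j,l)$, both slice vectors are then nonzero. That term is a uniform bit, independent of the others. Thus $p'^{\mathsf T}Hp$ is unbiased for all $p'\ne0$, so $Hp$ is uniform.

*Step 2: a mixing move.* Let $(\xi,\eta)$ be a random pair of $\kappa$-bit vectors. Assume either that $\xi$ is uniform among nonzero vectors, or that $\xi=0$ and $\eta$ is uniform among nonzero vectors. First apply $\eta\mapsto\eta+H\xi$ with an independent spreading $H$. Then, with probability $2^\kappa/(2^\kappa+1)$, exchange $\xi$ and $\eta$ and apply a fresh such map.

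The output is uniform among nonzero pairs. To see this, note that after the first map the pair has law $\pi_1$, uniform on $\{\xi\ne0\}$, or law $\pi_0$, uniform on $\{\xi=0,\eta\ne0\}$. The second operation sends $\pi_0$ to
$$\pi=\frac{\pi_0+2^\kappa\pi_1}{2^\kappa+1},$$
which is the uniform law. It also fixes $\pi$, being a mixture of linear bijections. By linearity, it sends $\pi_1$ to $\pi$ as well.

*Step 3: mixing the vector $p$.* We construct a random Clifford unitary acting as $(Mp,M^{-\mathsf T}q)$, such that $Mp$ is uniform among nonzero vectors for every $p\ne0$. For one qubit, take $M=1$. Otherwise, halve the longest side and write $p=(p_1,p_2)$. Apply the construction to both halves in parallel, and then apply Step 2 to $(p_1,p_2)$.

The required operations have depth $O(s)$. Transversal swaps and CNOTs between the halves act within columns, so Fact 1 applies to them. To implement $p_2\mapsto p_2+Hp_1$, conjugate the shear $H$ on the second half by a transversal CNOT, and then apply the same shear to each half. The total shear is
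$$\begin{pmatrix}H&H\\H&H\end{pmatrix}+\begin{pmatrix}H&0\\0&H\end{pmatrix}=\begin{pmatrix}0&H\\H&0\end{pmatrix}.$$
Conjugating by Hadamard gates on the second half gives the desired map. The longest side halves at least once every $\nu$ levels of the recursion, so the total depth is $O(s)$.

*Step 4: mixing all Pauli operators.* Take independent $M_1,M_2$ from Step 3 and set $M=M_1M_2^{-\mathsf T}$. The second factor is implemented by Hadamard conjugation. If $p\ne0$, then $Mp$ is uniform among nonzero vectors. If $q\ne0$, the same holds for $M^{-\mathsf T}q=M_1^{-\mathsf T}M_2q$. We may therefore apply Step 2 to $(Mp,M^{-\mathsf T}q)$, using Hadamard gates for the exchange. Fact 2 completes the proof. ∎

**Exact optimum.** Let $h=\lceil\log(12n)\rceil$, and let $s$ be the least power of two with $s^\nu\ge2h$. If the grid has side less than $4s$, then $n$ is bounded, and the single-block cut of Appendix D suffices.

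Otherwise, tile the grid by cubes of side $s$ and use them as blocks. Then $3\le m\le n$ and $2^h\ge12m$. Order the cubes along a snake path, and assign ring indices $1,m,2,m-1,\ldots$ along it. Lemma 4 implements $U_1$ in depth $O(s)$.

By Appendix B, the layer $U_2$ needs only Bell-basis rotations, for both $\mathcal M$ and $\mathcal B_T$. Each bond lies in a box of at most $3^\nu$ cubes, and each such box meets $O(1)$ others. Within a box, use Fact 3 to make the paired qubits adjacent, rotate them, and undo the routing. The total depth is $O(s)$. Theorem 1 thus gives $\gamma_D=2^{n+1}-1$ whenever $D\ge C_0(\log n)^{1/\nu}$, for some constant $C_0$.

**Smaller depths.** For smaller $D$, tile the grid by the largest dyadic subcubes with $n'\le2^{(D/C_0)^\nu}$ qubits. Then $n'\ge2^{(D/C_0)^\nu-\nu}$. Cutting each subcube optimally gives $\gamma_D\le(2^{n'+1})^{n/n'}$, and hence
$$\log(\gamma_D/2^n)\le n/n'\le2^\nu n\,2^{-(D/C_0)^\nu}.$$

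**Lower bound.** Apply Theorem 2 with $\mathrm{vol}(r)=(2r+1)^\nu$. Since $\log(1+t)\ge t$ on $[0,1]$,
$$\log(\gamma_D/2^n)\ge\frac{n\,2^{-(2D+1)^\nu}}{(8D+1)^\nu}\ge n\,2^{-CD^\nu}.$$
At the optimum, the left-hand side is less than $1$, which forces $D=\Omega((\log n)^{1/\nu})$. ∎

## Appendix G: Runtime analysis

One run of the cut applies $\mathcal M$ with probability $d/(2d-1)$ and $\mathcal N$ otherwise. Its result is multiplied by $2d-1$ or $-(2d-1)$, respectively. To apply $\mathcal N$, we must sample $T$ with probability proportional to $c_T$.

The weights in the proof of Lemma 3 describe $a_T$ and $b_T$ for every $T$, and give $c_\emptyset=0$. Suppose that membership in $T$ has been fixed for some blocks. The sum of $a_T$ over all consistent sets is the trace of a product of $m$ matrices of size $3\times3$, indexed by $\{\mathsf o,\mathsf w,\mathsf v\}$, with forbidden labels given weight zero. The same holds for $b_T$. We can therefore sample $T$ block by block from its exact conditional probabilities, using $O(m^2)$ arithmetic operations on rationals of $\mathrm{poly}(n)$ bits.

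On a line, the block circuits are sampled using Fact 1. On a grid, the matrices $A_j$ of Lemma 4 can be found once, by random choice and exhaustive checking, in expected time $2^{O(s)}\le\mathrm{poly}(n)$. All circuits are chosen before the measurement, and the only information passed across the cut during a run is the $n$-bit outcome.
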